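# Minimax Regret for Online Classification under $f$-Divergence Shifts from Multiple Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed online learning studies adaptive adversaries whose distributions stay close to a reference measure. When closeness is measured by an $f$-divergence, the optimal regret has not been determined. For the Kullback–Leibler (KL) divergence, the best bounds we know of are $\sqrt n$ from below and about $n^{2/3}$ from above. We determine the worst-case minimax regret for VC classes up to universal constants, for every $f$, radius, horizon and VC dimension $d$. The reference may also move inside the convex hull of $m$ known sources. The answer depends on the divergence only through the scalar function that corrects conformal prediction sets for distribution shift. For a KL ball of fixed radius, the regret is of order $\sqrt{dn\ln(n/d)}$. The rate $\sqrt n$ is attainable exactly when $\int^\infty dt/f(t)<\infty$. One learner attains all of these rates without knowing $f$ or the radius.

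## 1 Introduction

A class of VC dimension $d$ can be learned from $n$ i.i.d. examples with cumulative excess error of order $\sqrt{dn}$. Against an unrestricted adversary, even thresholds on an interval suffer linear regret. Smoothed online learning lies between these extremes (Rakhlin, Sridharan, and Tewari 2011). The adversary chooses the distribution of each instance after seeing the past, but must keep it close to a reference measure. If the density ratio is at most $1/\sigma$, the regret is of order at most $\sqrt{dn\ln(n/(d\sigma))}$ for large $n$ (Haghtalab, Roughgarden, and Shetty 2021).

A bounded density ratio excludes even a small translation of a Gaussian. Block and Polyanskiy (2023) therefore replaced it by a bound $\rho$ on an $f$-divergence. Up to logarithmic factors, their regret bound is $\sqrt{dn}$ for Rényi divergences and $(\rho d)^{1/3}n^{2/3}$ for the KL divergence. This leaves a polynomial gap for the most widely used divergence, and it leaves the optimal dependence on $f$ open.

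We resolve this problem with an idea from conformal prediction. Zou and Liu (2024), extending Cauchois et al. (2024), study all targets within $f$-divergence $\rho$ of the convex hull of several sources. They show that the worst-case probability of an event is given by a scalar function $g_{f,\rho}$, and that it suffices to consider targets whose density ratio is constant on two cells. They apply this at one coverage level. We apply it at all levels at once.

Put $\psi(\beta)=1-g_{f,\rho}(1-\beta)$. We prove that the worst-case minimax regret with $m$ sources is, up to universal constants and truncation at $n$,
$$
\inf_{0<\beta\le1}\left\{n\psi(\beta)+\sqrt{dn\int_\beta^1\frac{\psi(x)}{x}\,dx}\right\}+\sqrt{dn\ln(2+m/d)}.
$$
This closes the gap for KL and removes the $\ln n$ from the bound for bounded density ratios. It also shows that up to $d$ sources cost only a constant factor more than one.

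§2 reviews earlier work and §3 sets up the problem. §4 constructs the adversary. §5 constructs the learner and states the main result, Theorem 8. §6 compares it with the closest work, and §7 concludes. Appendix A contains the proofs.

## 2 Related Works

**Smoothed online learning.** Haghtalab, Roughgarden, and Shetty (2021) couple a smooth adaptive sequence with a larger i.i.d. sample. They also prove a lower bound by binary search on thresholds, which does not contain the $\ln n$ of their upper bound. Block et al. (2022) treat real-valued classes and oracle-efficient learners. Block and Polyanskiy (2023) extend the coupling to $f$-divergences through approximate rejection sampling, and show that sublinear regret requires $f(t)/t\to\infty$. Blanchard, Shetty, and Rakhlin (2026) characterize learnability by a generalized smoothness condition, in which the probability of an event is bounded by a function of its reference probability. Blanchard (2025) studies an unknown reference measure, which is a different and harder problem.

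**Prediction sets under shift.** The function $g_{f,\rho}$ was used for conformal prediction by Cauchois et al. (2024). Zou and Liu (2024) extended their analysis to the ball around a convex hull. Yang and Jin (2026) study efficient prediction sets that are valid for all mixtures of the sources. These papers do not consider regret or adaptive adversaries.

**Online chaining.** Chained forecasters go back to Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015). Our update is an unnormalized form of Prod (Cesa-Bianchi, Mansour, and Stoltz 2007), run at several learning rates as in Koolen and van Erven (2015). Our cover of the convex hull is an elementary ratio cover; Compton et al. (2026) study such covers for density estimation.

## 3 Preliminaries

**Notations.** We write $[d]=\{1,\dots,d\}$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless we say otherwise. The instance space $\mathcal X$ is standard Borel. The class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ has VC dimension at most $d$, where $d\ge1$. To avoid measurability questions, $\mathcal H$ is a countable class of measurable functions. The sources $S_1,\dots,S_m$ are distributions on $\mathcal X$, and $\mathcal{CH}$ is their convex hull.

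### 3.1 The Two-Cell Reduction

**Definition 1 ($f$-divergence).** Let $f:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $f(1)=0$. Put $c(u)=f(u)/u$ and $c(\infty)=\lim_{u\to\infty}c(u)$. For distributions $P,Q$, let $r=dP/dQ$, with $r=\infty$ on the singular part of $P$. Then
$$
D_f(P\Vert Q)=\int f(r)\,dQ+c(\infty)P(r=\infty).
$$

We use the standard facts that $D_f$ is jointly convex and satisfies the data processing inequality. The function $f$ is nonincreasing on $[0,1]$, the function $c$ is nondecreasing on $[1,\infty]$, and
$$
\int_{\{r>1\}}c(r)\,dP\le D_f(P\Vert Q).\tag{1}
$$

Fix $\rho>0$. Put $\psi(1)=1$, and for $0<\beta<1$ put
$$
\psi(\beta)=\max\left\{z\in[\beta,1]:\ \beta f\Big(\frac z\beta\Big)+(1-\beta)f\Big(\frac{1-z}{1-\beta}\Big)\le\rho\right\}.
$$
In the notation of Zou and Liu (2024), this is $1-g_{f,\rho}(1-\beta)$. The next lemma is their reduction, and that of Cauchois et al. (2024), in the form we need.

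**Lemma 2 (Two-cell reduction).** Let $0<\beta<1$ and $u>1$.

1. If $D_f(P\Vert Q)\le\rho$ and $Q(A)\le\beta$, then $P(A)\le\psi(\beta)$.
2. If $Q(A)=\beta$, then $P=\psi(\beta)Q(\cdot|A)+(1-\psi(\beta))Q(\cdot|A^c)$ satisfies $D_f(P\Vert Q)\le\rho$.
3. The function $\psi$ is nondecreasing, and $\psi(u^{-2})\le 1/u+\rho/c(u)$.
4. If $z\in[0,1]$ and $zc(u)+f(1-z)\le\rho$, then $z\le\psi(1/u)$.

### 3.2 Online Classification under Shift

In each round $t=1,\dots,n$, the adversary uses the past to choose a centre $Q_t=\sum_j\lambda_{t,j}S_j\in\mathcal{CH}$ and a distribution $P_t$ with $D_f(P_t\Vert Q_t)\le\rho$. An instance $X_t\sim P_t$ is drawn and shown to both players. The learner draws a prediction $\hat y_t\in\{\pm1\}$. The adversary chooses $y_t\in\{\pm1\}$ without seeing this draw, and both are then revealed.

We call such an adversary *admissible*. The learner knows $\mathcal H$, $n$ and the sources, but never sees $P_t$ or $Q_t$. Its regret is
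$$
\mathrm{Reg}_n=\mathbb E\left[\sum_{t=1}^n\mathbb I\{\hat y_t\ne y_t\}-\min_{h\in\mathcal H}\sum_{t=1}^n\mathbb I\{h(X_t)\ne y_t\}\right].
$$
For $m=1$ this is the classification setting of Block and Polyanskiy (2023). We ask two questions.

> *Does a bound on the KL divergence preserve the rate $\sqrt{dn}$? If it does not, what is the optimal rate, for KL and for every other $f$?*

Section 4 answers the first question in the negative. Section 5 answers the second.

## 4 The I.I.D. Rate Fails under KL Shift

We use one hard instance for all $f$, $\rho$ and $n$. Let $\mathcal X=[d]\times[0,1]$. For a rational vector $\theta\in[0,1]^d$, let $h_\theta(i,x)=+1$ if $x>\theta_i$, and $-1$ otherwise. These functions form a class of VC dimension $d$.

In the construction of the middle-thirds Cantor set, call an open interval removed at step $\ell$ a *gap of generation $\ell$*. It has length $3^{-\ell}$. Put
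$$
L_0=\lfloor\log_2(1+(m-1)/d)\rfloor.
$$
Let $S_1$ be uniform on $\mathcal X$. For each $i\in[d]$ and each midpoint $x$ of a gap of generation at most $L_0$, let one further source be the point mass at $(i,x)$. This uses $d(2^{L_0}-1)\le m-1$ sources. Any remaining sources equal $S_1$.

**Proposition 3.** Let $n_1,\dots,n_L$ be nonnegative integers with sum at most $n$. For each $\ell$, let $z_\ell=\psi(3^{-\ell})$; if $\ell\le L_0$, we may instead take $z_\ell=1$. On the hard instance, some admissible adversary forces every learner to have
$$
\mathrm{Reg}_n\ge\frac14\sum_{\ell=1}^L\min\left\{n_\ell z_\ell,\sqrt{dn_\ell z_\ell}\right\}.
$$

The adversary runs a binary search and uses a two-cell distribution at each stage. For a KL ball of fixed radius, $z_\ell$ is of order $1/\ell$. Taking about $(n/d)^{1/3}$ stages, with $n_\ell$ proportional to $1/\ell$, gives regret of order $\sqrt{dn\ln(n/d)}$. The next section shows that, for every $f$, no adversary beats the best one of this form by more than a constant factor.

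## 5 Optimal Regret under Shift

Throughout, we put
$$
u_k=2^{2^k},\qquad\psi_k=\psi(1/u_k),\qquad\kappa=1+m/d,\qquad\Gamma=\ln(2+m/d).
$$

### 5.1 The Target Distribution Set at All Scales

Lemma 2 bounds the mass that a target can put on one small event. Our first step shows that a target cannot approach this bound at many separate scales simultaneously.

**Lemma 4 (The scales share one budget).** Let $D_f(P\Vert Q)\le\rho$, $r=dP/dQ$ and $K\ge0$. Put $p_k=P(u_k<r\le u_{k+1})$ for $0\le k<K$, and $p_K=P(r>u_K)$. Then
$$
\sum_{k=0}^K\frac{p_k}{\psi_k}\le6.
$$

We will apply this to the time averages $\bar P=\frac1n\sum_tP_t$ and $\bar Q=\frac1n\sum_tQ_t$. By convexity, $\bar Q\in\mathcal{CH}$ and $D_f(\bar P\Vert\bar Q)\le\rho$ on every sample path. The centre $\bar Q$ is random, so we prepare a finite list of substitutes for it. Let
$$
\mathcal W=\Big\{w\in\mathbb Z_{\ge0}^m:\sum_jw_j\le d\Big\},\qquad\mu_w=\frac{\sum_j(w_j+1)S_j}{\sum_j(w_j+1)}.
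$$

**Lemma 5.** We have $|\mathcal W|\le(e\kappa)^d$. If $Q=\sum_j\lambda_jS_j\in\mathcal{CH}$ and $w_j=\lfloor d\lambda_j\rfloor$, then $w\in\mathcal W$ and $Q\le\kappa\mu_w$.

We write $\bar w$ for the vector obtained in this way from the average weights $\frac1n\sum_t\lambda_{t,j}$.

### 5.2 The Learner and Its Regret Guarantee

Let $k_0$ be the least $k\ge0$ with $u_k\ge\kappa$, and let $k_{\max}=\max\{k_0,\lceil\log_2n\rceil\}$. For $k_0\le k\le k_{\max}$ and $w\in\mathcal W$, choose a maximal set $\mathcal N_{k,w}\subseteq\mathcal H$ whose distinct members satisfy $\mu_w(h\ne h')>u_k^{-16}$. By maximality, each $h\in\mathcal H$ has an approximation $h_{k,w}\in\mathcal N_{k,w}$ with
$$
\mu_w(h\ne h_{k,w})\le u_k^{-16}.\tag{2}
$$
Put $\mathcal N_k=\bigcup_w\mathcal N_{k,w}$ and define
$$
\mathcal G_{k_0}=\mathcal N_{k_0},\qquad\mathcal G_k=\{h-h':h\in\mathcal N_k,\ h'\in\mathcal N_{k-1}\}\quad(k>k_0).
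$$
Let $D_k=\ln(2^{k+2}|\mathcal G_k|)$.

Haussler (1995) proved that, under any distribution, a subset of $\mathcal H$ whose pairwise disagreement probabilities exceed $\varepsilon$ has at most $e(d+1)(2e/\varepsilon)^d$ members. Together with Lemma 5 and $\kappa\le u_k$, this gives
$$
1\le D_k\lesssim d\,2^k,\qquad\sum_k|\mathcal G_k|e^{-D_k}\le\tfrac12.\tag{3}
$$

The learner keeps a weight $W(k,g,\eta)$ for each level $k$, each $g\in\mathcal G_k$, and each rate $\eta=2^{-i}$ with $4\le2^i\le4\sqrt n$. Initially $W_0(k,g,\eta)=e^{-D_k}$. In round $t$ it takes three steps.

1. Compute $a_t=\sum_{k,g,\eta}W_{t-1}(k,g,\eta)\,g(X_t)$.
2. Draw $\hat y_t\in\{\pm1\}$ with mean equal to $a_t$ clipped to $[-1,1]$.
3. Put $s_t=\operatorname{sign}(y_t-a_t)$ and $W_t(k,g,\eta)=W_{t-1}(k,g,\eta)\,(1+\eta s_tg(X_t))$.

None of these definitions involves $f$ or $\rho$. For a function $g$, let $N(g)$ be the number of rounds with $g(X_t)\ne0$.

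**Proposition 6 (A bound for every sequence).** Let $h,h'\in\mathcal H$ and $h'=\sum_{k=k_0}^Kg_k$, where $g_k\in\mathcal G_k$. Then
$$
\sum_{t=1}^n\big(|a_t-y_t|-|h(X_t)-y_t|\big)\le4\sqrt n+\sum_{k=k_0}^K\Big(4D_k+6\sqrt{D_kN(g_k)}\Big)+2N(h-h').
$$

The last term ranges over an infinite class, so it needs a separate argument. Let $k_1$ be the least $k\ge0$ with $u_k\ge\max\{\kappa,n/d\}$. Note that $k_0\le k_1\le k_{\max}$.

**Proposition 7 (The remainder).** For $k_1\le K\le k_{\max}$ and every admissible adversary,
$$
\mathbb E\sup_{h\in\mathcal H}N(h-h_{K,\bar w})\le n\psi_K+5d.
$$

We can now state the main result. Define
$$
I(\beta)=\int_\beta^1\frac{\psi(x)}x\,dx,\qquad\Lambda=\inf_{0<\beta\le1}\Big\{n\psi(\beta)+\sqrt{dnI(\beta)}\Big\},\qquad\mathcal R_n=\min\Big\{n,\ \Lambda+\sqrt{dn\Gamma}\Big\}.
$$

**Theorem 8 (The minimax regret).** The following hold for all $n,d,m\ge1$, every $f$ as in Definition 1, and every $\rho>0$.

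1. For every class of VC dimension at most $d$ and any $m$ sources, the learner above has $\mathrm{Reg}_n\lesssim\mathcal R_n$ against every admissible adversary.
2. On the hard instance of Section 4, some admissible adversary forces $\mathrm{Reg}_n\gtrsim\mathcal R_n$ for every learner, including learners that know $f$ and $\rho$.

**Corollary 9 (When the rate $\sqrt n$ survives).** Suppose that $f$ is finite in a neighbourhood of $1$, and fix $d$, $m$ and $\rho$. Then $\mathcal R_n=O(\sqrt n)$ if and only if $\int_{t_0}^\infty dt/f(t)<\infty$ for some $t_0>1$.

### 5.3 Examples

**Example 1 (KL divergence).** For $f(t)=t\ln t-t+1$,
$$
\mathcal R_n\asymp\min\left\{n,\ \sqrt{dn\left[\Gamma+\rho\ln\Big(1+\frac{n\rho}{d(1+\rho)^2}\Big)\right]}\right\}.
$$

**Example 2 (Bounded density ratio).** Let $0<\sigma\le1$, with $f=0$ on $[0,1/\sigma]$ and $f=\infty$ elsewhere. Then
$$
\mathcal R_n\asymp\min\Big\{n,\ \sqrt{dn\,(\Gamma+\ln(1/\sigma))}\Big\}.
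$$
The case $\sigma=1$ describes an adversary that mixes the sources adaptively.

**Example 3 ($\chi^2$-divergence).** For $f(t)=(t-1)^2$,
$$
\mathcal R_n\asymp\min\Big\{n,\ \sqrt{dn\,(\Gamma+\ln(1+\rho))}\Big\}.
$$

**Example 4 (The transition at KL).** Let $f$ be finite, with $f(t)$ of order $t(\ln t)^a$ as $t\to\infty$. For $m\le d$ and $n\ge2d$, with constants depending on $f$ and $\rho$,
$$
\mathcal R_n\asymp
\begin{cases}
\sqrt{dn},&a>1,\\
\sqrt{dn\ln(n/d)},&a=1,\\
d^{a/(1+a)}n^{1/(1+a)},&0<a<1.
\end{cases}
$$

## 6 Discussions

### 6.1 Why Several Scales Are Needed

Running exponential weights on a single cover of radius $\beta$ leads to a bound of the form $n\psi(\beta)+\sqrt{dn\ln(n/\beta)}$. This is the trade-off behind the $n^{2/3}$ bound for KL. It charges all $n$ rounds for every bit of precision in the cover. However, the adversary can reach a set of reference measure $x$ in only a fraction $\psi(x)$ of the rounds. Theorem 8 accordingly replaces $\int_\beta^1dx/x$ by $\int_\beta^1\psi(x)\,dx/x$.

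Pooling the sources is also wasteful. Dominating the hull by the uniform mixture puts $\ln m$ under the square root, whereas the sharp term is $\ln(2+m/d)$.

### 6.2 Comparison of Proof Techniques

From Zou and Liu (2024) we take the target distribution set and both directions of the two-cell reduction. Data processing controls the learner's variance terms, and the extremal two-cell distributions supply the adversary.

Applying the reduction separately at each level of the chain would give $\sqrt n\ln n$ for KL. Lemma 4 improves this to the sharp $\sqrt{n\ln n}$. Proposition 7 takes the place of the coupling used in earlier work on smoothed adversaries. It needs only the *sum* of the centres to be dominated by a fixed measure, which is what gives the sharp dependence on $m$.

Theorem 8 is a worst-case statement over classes and sources, and particular instances may be easier. The learner needs the sources and is not computationally efficient. Earlier regret bounds are recalled for comparison only, and no proof depends on them. We know of no later improvement of those bounds, although we cannot exclude one.

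## 7 Conclusion

The scalar function that corrects a prediction set for $f$-divergence shift also determines the regret of online classification under that shift. The resulting formula is sharp up to universal constants in all parameters, and one learner attains it for every divergence and radius. The corresponding rates for oracle-efficient learners and for unknown sources are not addressed here.

## References

- Blanchard, M. 2025. Agnostic smoothed online learning. *STOC*.
- Blanchard, M.; Shetty, A.; and Rakhlin, A. 2026. Characterizing online and private learnability under distributional constraints via generalized smoothness. Preprint.
- Block, A.; Dagan, Y.; Golowich, N.; and Rakhlin, A. 2022. Smoothed online learning is as easy as statistical learning. *COLT*.
- Block, A.; and Polyanskiy, Y. 2023. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*.
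- Cauchois, M.; Gupta, S.; Ali, A.; and Duchi, J. C. 2024. Robust validation: Confident predictions even when distributions shift. *JASA*. arXiv:2008.04267.
- Cesa-Bianchi, N.; and Lugosi, G. 1999. On prediction of individual sequences. *Annals of Statistics*.
- Cesa-Bianchi, N.; Mansour, Y.; and Stoltz, G. 2007. Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- Compton, S.; Lugosi, G.; Mourtada, J.; Qian, J.; and Zhivotovskiy, N. 2026. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
- Gaillard, P.; and Gerchinovitz, S. 2015. A chaining algorithm for online nonparametric regression. *COLT*.
- Haghtalab, N.; Roughgarden, T.; and Shetty, A. 2021. Smoothed analysis with adaptive adversaries. *FOCS*.
- Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*.
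- Koolen, W. M.; and van Erven, T. 2015. Second-order quantile methods for experts and combinatorial games. *COLT*.
- Rakhlin, A.; Sridharan, K.; and Tewari, A. 2011. Online learning: Stochastic, constrained, and smoothed adversaries. *NeurIPS*.
- Yang, Y.; and Jin, Y. 2026. Multi-distribution robust conformal prediction. *ICML*. arXiv:2601.02998.
- Zou, X.; and Liu, W. 2024. Coverage-guaranteed prediction sets for out-of-distribution data. *AAAI*. arXiv:2403.19950.

## A Proofs

Let $\mathcal F_{t-1}$ contain everything up to and including the choice of $P_t$ and $Q_t$. We repeatedly use the inequality
$$
P(A)\le uQ(A)+P(r>u),\qquad r=dP/dQ.\tag{A.1}
$$

### A.1 Proof of Lemma 2

(1) Consider the kernel that outputs $1$ on $A$. Off $A$, it outputs $1$ with probability $(\beta-Q(A))/(1-Q(A))$, and $0$ otherwise. It sends $Q$ to $\mathrm{Ber}(\beta)$ and $P$ to $\mathrm{Ber}(z)$ for some $z\ge P(A)$. Data processing gives $z\le\psi(\beta)$.

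(2) The density ratio is constant on $A$ and on $A^c$. The divergence is therefore the expression in the definition of $\psi$, evaluated at $z=\psi(\beta)$.

(3) Monotonicity follows by applying part 1 to the distribution in part 2. For the inequality, apply (A.1) to that distribution with $\beta=u^{-2}$, and bound $P(r>u)$ by (1).

(4) The claim is trivial if $z<1/u$. Otherwise put $\beta=1/u$. Since $1\le z/\beta\le u$, we have $\beta f(z/\beta)=zc(z/\beta)\le zc(u)$. Since $1-z\le\frac{1-z}{1-\beta}\le1$, the other term in the definition of $\psi$ is at most $f(1-z)$. ∎

### A.2 Proof of Proposition 3

All labels are independent uniform signs, so every learner makes $n/2$ mistakes in expectation.

The adversary keeps one closed interval in each block $i\in[d]$, initially $[0,1]$. At stage $\ell$, let $J_i$ be the open middle third of the current interval in block $i$. Put $A=\bigcup_i\{i\}\times J_i$, so that $S_1(A)=3^{-\ell}$.

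For $n_\ell$ rounds the adversary plays the distribution in Lemma 2(2), with $Q=S_1$. If $\ell\le L_0$ and we chose $z_\ell=1$, it instead plays the uniform mixture of the $d$ point masses at the midpoints of the $J_i$, which lies in $\mathcal{CH}$. In both cases each set $\{i\}\times J_i$ has probability $z_\ell/d$.

Call a round of this stage a *hit* if $X_t\in A$. Let $V_{\ell,i}$ be the sum of the labels of the stage's hits in block $i$. The adversary keeps the left third of the interval if $V_{\ell,i}\ge0$, and the right third otherwise. After stage $L$, it plays $S_1$ in any remaining rounds.

Choose a rational $\theta_i$ in the final interval of each block. The hits contribute $\sum_{\ell,i}|V_{\ell,i}|$ to $\sum_ty_th_\theta(X_t)$. The label of any other round affects neither $\theta$ nor the instances, so these rounds contribute zero in expectation. Hence
$$
\mathrm{Reg}_n\ge\frac12\,\mathbb E\sum_ty_th_\theta(X_t)=\frac12\sum_{\ell,i}\mathbb E|V_{\ell,i}|.
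$$
With $v=n_\ell z_\ell/d$, we have $\mathbb EV_{\ell,i}^2=v$ and $\mathbb EV_{\ell,i}^4\le v+3v^2$. Hölder's inequality gives
$$
\mathbb E|V_{\ell,i}|\ge\frac{v}{\sqrt{1+3v}}\ge\frac12\min\{v,\sqrt v\}.
$$
Summing over $i$ and $\ell$ proves the claim. ∎

### A.3 Proof of Lemma 4

Let $p=\sum_kp_k=P(r>2)$, and assume $p>0$. Put $q=Q(r>2)$, so that $q\le p/2$. Convexity, followed by Jensen's inequality on $\{r\le2\}$, gives
$$
f(1-p+q)\le(1-q)f\Big(\frac{1-p}{1-q}\Big)+qf(1)\le\rho.
$$
Thus $f(1-p/2)\le\rho$, and convexity gives $f(1-p/4)\le\rho/2$.

By (1), we have $\sum_kp_kc(u_k)\le\rho$. In particular, $c(u_k)<\infty$ whenever $p_k>0$. For such $k$, Lemma 2(4) applies with $z=\min\{p/4,\ \rho/(2c(u_k))\}$ and yields
$$
\frac1{\psi_k}\le\frac4p+\frac{2c(u_k)}\rho.
$$
Multiplying by $p_k$ and summing gives the bound $4+2$. ∎

### A.4 Proof of Lemma 5

We have $|\mathcal W|=\binom{m+d}{d}\le(e\kappa)^d$. Also $\sum_jw_j\le d$ and $\lambda_j\le(w_j+1)/d$. Therefore
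$$
Q\le\frac1d\sum_j(w_j+1)S_j\le\kappa\mu_w.\qquad∎
$$

### A.5 Proof of Proposition 6

Since $|\eta s_tg(X_t)|\le1/2$, all weights are positive. Define $\Phi_t=\sum_{k,g,\eta}W_t(k,g,\eta)/\eta$. The update gives $\Phi_t-\Phi_{t-1}=s_ta_t$. By (3) and $\sum_\eta1/\eta\le8\sqrt n$, we have $\Phi_0\le4\sqrt n$.

Choose one rate $\eta_k$ for each level $k_0\le k\le K$. Then
$$
\begin{aligned}
\sum_ts_ta_t+4\sqrt n\ \ge\ \Phi_n
&\overset{(i)}{\ge}\sum_{k}\frac{\ln W_n(k,g_k,\eta_k)}{\eta_k}\\
&\overset{(ii)}{\ge}\sum_ts_th'(X_t)-\sum_k\Big(\frac{D_k}{\eta_k}+4\eta_kN(g_k)\Big).
\end{aligned}
$$
Step $(i)$ drops the other weights and uses $x\ge\ln x$. Step $(ii)$ uses $|g_k|\le2$ and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$.

Let $\eta_k^*=\sqrt{D_k/(4N(g_k))}\in(0,\infty]$. This is at least $1/(2\sqrt n)$. If $\eta_k^*\ge1/4$, take $\eta_k=1/4$. Otherwise take the available rate in $(\eta_k^*/2,\eta_k^*]$. In both cases,
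$$
\frac{D_k}{\eta_k}+4\eta_kN(g_k)\le4D_k+6\sqrt{D_kN(g_k)}.
$$
Finally, $|a_t-y_t|-|h(X_t)-y_t|\le s_t(h(X_t)-a_t)$, and $\sum_ts_t(h-h')(X_t)\le2N(h-h')$. Combining these inequalities proves the claim. ∎

### A.6 Proof of Proposition 7

We need two lemmas. The first bounds the factorial moments of an adaptive sequence.

**Lemma 10.** Suppose some rounds are *marked*, where the mark of round $t$ is $\mathcal F_t$-measurable. Put
$$
\nu_t(A)=\mathbb P(t\text{ is marked},\ X_t\in A\mid\mathcal F_{t-1}).
$$
Suppose $\sum_t\nu_t\le\nu$ almost surely, for a fixed finite measure $\nu$. Then every symmetric measurable $\phi:\mathcal X^b\to[0,\infty)$ satisfies
$$
\mathbb E\sum_{t_1<\dots<t_b\text{ marked}}\phi(X_{t_1},\dots,X_{t_b})\le\frac{\nu^{\otimes b}(\phi)}{b!}.
$$

*Proof.* We use induction on the number of rounds, for all $b$, $\nu$ and $\phi$ together. The cases of zero rounds and of $b=0$ are trivial.

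Condition on $\mathcal F_0$ and put $\nu'=\nu-\nu_1$. Given $\mathcal F_1$, the later rounds satisfy the hypothesis with $\nu'$. Tuples that avoid round $1$ therefore contribute at most $(\nu')^{\otimes b}(\phi)/b!$. Applying the induction hypothesis to $\phi(X_1,\cdot)$ shows that tuples containing round $1$ contribute at most $(\nu_1\otimes(\nu')^{\otimes(b-1)})(\phi)/(b-1)!$.

By symmetry of $\phi$, these are two of the nonnegative terms in the binomial expansion of $(\nu'+\nu_1)^{\otimes b}(\phi)/b!$. ∎

The second lemma is the classical ghost-sample argument.

**Lemma 11.** Let $\mu$ be a distribution, let $b=4d$, and let $1/\beta\ge3$ be an integer. Let $\mathcal A$ consist of the sets $\{h\ne h'\}$, with $h,h'\in\mathcal H$, that have $\mu$-measure at most $\beta$. Put $B=\bigcup_{A\in\mathcal A}A^b$. Then $\mu^{\otimes b}(B)\le2(100\beta)^{2d}$.

*Proof.* Draw $M=b/\beta$ independent points from $\mu$. Let $E$ be the event that some $A\in\mathcal A$ contains the first $b$ points and at most $3b$ points in total.

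If the first $b$ points lie in some $A\in\mathcal A$, fix one such set. The expected number of other points in it is at most $b$. By Markov's inequality, $\mathbb P(E)\ge\mu^{\otimes b}(B)/2$.

By Sauer's lemma, $\mathcal A$ picks out at most $(eM/d)^{2d}$ sets of sample indices. After a uniformly random permutation of the sample, a fixed set of at most $3b$ indices contains the first $b$ positions with probability at most $(3b/M)^b$. Thus
$$
\mathbb P(E)\le(4e/\beta)^{2d}(3\beta)^{4d}=(36e\beta)^{2d}\le(100\beta)^{2d}.\qquad∎
$$

*Proof of Proposition 7.* Write $u=u_K$, $\beta=u^{-16}$ and $r_t=dP_t/dQ_t$. Call round $t$ *high* if $r_t(X_t)>u$. Since $Q_t(r_t>u)\le1/u$, Lemma 2(1) shows that the expected number of high rounds is at most $n\psi_K$.

Fix $w\in\mathcal W$. Call round $t$ *$w$-active* if
$$
\sum_{t'\le t}\lambda_{t',j}\le\frac{n(w_j+1)}d\quad\text{for every }j.
$$
This event is $\mathcal F_{t-1}$-measurable, and the $w$-active rounds form an initial segment. Mark the $w$-active rounds that are not high. Then $\nu_t\le uQ_t$ on active rounds, and $\nu_t=0$ on the others. Since $\kappa\le u$ and $n/d\le u$,
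$$
\sum_t\nu_t\le un\kappa\,\mu_w\le du^3\mu_w.
$$

Let $E_w$ be the event that $4d$ marked instances lie in one set $\{h\ne h'\}$ of $\mu_w$-measure at most $\beta$. Lemmas 10 and 11, together with $(4d)!\ge(4d/e)^{4d}$, give
$$
\mathbb P(E_w)\le2\Big(\frac{eu^3}4\Big)^{4d}(100\beta)^{2d}\le(100u^6\beta)^{2d}.
$$
Because $u\ge2$, we have $100\le u^7$ and $|\mathcal W|\le(eu)^d\le u^{4d}$. Hence
$$
\mathbb P\Big(\bigcup_wE_w\Big)\le(u^{15}\beta)^{2d}\le\frac1u\le\frac dn.
$$

Every round is $\bar w$-active. By (2), outside $\bigcup_wE_w$, each set $\{h\ne h_{K,\bar w}\}$ contains the instances of fewer than $4d$ rounds that are not high. On $\bigcup_wE_w$ we use the trivial bound $n$. The expectation is therefore at most $n\psi_K+4d+d$. ∎

### A.7 Proof of Theorem 8

**Upper bound.** The regret is at most $n$, so we may assume $d\Gamma\le n$.

*Step 1: from counts to probabilities.* For a fixed set $A$,
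$$
\mathbb E\big[e^{\mathbb I\{X_t\in A\}}\mid\mathcal F_{t-1}\big]=1+(e-1)P_t(A)\le e^{2P_t(A)}.
$$
Together with (3), this shows that
$$
M=\sum_k\sum_{g\in\mathcal G_k}\exp\big(N(g)-2n\bar P(g\ne0)-D_k\big)
$$
has expectation at most $1$. Let $\xi=\max\{0,\ln M\}$, so that $\mathbb E\xi\le1$. For all $k$ and $g\in\mathcal G_k$, we have $N(g)\le2n\bar P(g\ne0)+D_k+\xi$. Since $D_k\ge1$,
$$
\sqrt{D_kN(g)}\le\sqrt{2nD_k\bar P(g\ne0)}+(2+\xi)D_k.\tag{A.2}
$$

*Step 2: summing along the chain.* Fix $K$ with $k_1\le K\le k_{\max}$. For $h\in\mathcal H$, put $g_{k_0}=h_{k_0,\bar w}$, and put $g_k=h_{k,\bar w}-h_{k-1,\bar w}$ for $k_0<k\le K$. For $k>k_0$, Lemma 5 and (2) give
$$
\bar Q(g_k\ne0)\le2\kappa u_k^{-8}\le u_k^{-2}.
$$
Let $p_0,\dots,p_K$ be the numbers in Lemma 4 for the pair $(\bar P,\bar Q)$. By (A.1),
$$
\bar P(g_k\ne0)\le\frac1{u_k}+\sum_{j=k}^Kp_j.
$$
Write $\Psi_K=\sum_{j=0}^K2^j\psi_j$. Then
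$$
\sum_{k=k_0+1}^K\sqrt{2^k\bar P(g_k\ne0)}
\le\sum_{k\ge0}\sqrt{\frac{2^k}{u_k}}+\sum_{j=0}^K\sqrt{p_j}\sum_{k=0}^j2^{k/2}
\lesssim1+\sum_{j=0}^K\sqrt{2^jp_j}
\le1+\sqrt{6\Psi_K}.
$$
The last step uses the Cauchy–Schwarz inequality and Lemma 4. This bound holds for every $h$ and on every sample path.

The learner errs in round $t$ with conditional probability at most $|a_t-y_t|/2$, and $\mathbb I\{h(X_t)\ne y_t\}=|h(X_t)-y_t|/2$. Apply Proposition 6 with $h'=h_{K,\bar w}$. At level $k_0$, use $N(g_{k_0})\le n$ and $2^{k_0}\lesssim\Gamma$. At the other levels, use (3), (A.2) and the last display. Bound the remainder by Proposition 7. This gives
$$
\mathrm{Reg}_n\lesssim\sqrt{dn\Gamma}+\sqrt{dn\Psi_K}+d2^K+n\psi_K.\tag{A.3}
$$

*Step 3: choosing $K$.* Fix $\beta\in(0,1]$ and put $u_{-1}=1$. Since $\psi$ is nondecreasing,
$$
2^j\psi_j\le3\int_{1/u_j}^{1/u_{j-1}}\frac{\psi(x)}x\,dx.\tag{A.4}
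$$
Splitting the terms according to whether $1/u_j\ge\beta$ gives $\Psi_K\le3I(\beta)+2^{K+1}\psi(\beta)$. Therefore
$$
\sqrt{dn\Psi_K}\lesssim\sqrt{dnI(\beta)}+n\psi(\beta)+d2^K.
$$

Let $K$ be the least $k\ge k_1$ such that $n\psi_k\le d2^k$ or $1/u_k\le\beta$. The first condition holds at $k_{\max}$, so $K\le k_{\max}$. By construction, $n\psi_K\le d2^K+n\psi(\beta)$. It remains to bound $d2^K$.

- If $K=k_1$, then $d2^K\lesssim d\Gamma+d\ln(1+n/d)\lesssim\sqrt{dn\Gamma}$.
- If $K>k_1$, then $d2^{K-1}<n\psi_{K-1}$ and $1/u_{K-1}>\beta$. By (A.4), $(d2^{K-1})^2<dn2^{K-1}\psi_{K-1}\le3dnI(\beta)$.

Substituting into (A.3) and taking the infimum over $\beta$ proves part 1.

**Lower bound.** Let $R$ be the supremum of the lower bounds supplied by Proposition 3. We show that $R\gtrsim\mathcal R_n$.

*Step 1: the source term.* Using stage $1$ alone, with $n_1=n$ and $\psi(1/3)\ge1/3$, gives
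$$
R\gtrsim\min\{n,\sqrt{dn}\}.\tag{A.5}
$$
If $L'=\min\{L_0,\lfloor n/d\rfloor\}\ge1$, use $L'$ stages with $z_\ell=1$ and $n_\ell=\lfloor n/L'\rfloor\ge d$. This gives $R\gtrsim\sqrt{dnL'}$. Since $\Gamma\lesssim1+L_0$, in all cases
$$
R\gtrsim\min\{n,\sqrt{dn\Gamma}\}.\tag{A.6}
$$

*Step 2: the divergence term.* Put $z_\ell=\psi(3^{-\ell})$ and $Z_\ell=z_1+\dots+z_\ell$, with $Z_0=0$. Let $L$ be the least $\ell\ge1$ with $nz_\ell^2<dZ_\ell$. It exists, because either $z_\ell\to0$ or $Z_\ell\to\infty$. Write $Z=Z_{L-1}$. Monotonicity gives $I(3^{-L})\le(1+Z)\ln3$, so
$$
\Lambda\lesssim nz_L+\sqrt{dnZ}+\sqrt{dn}.\tag{A.7}
$$

We first show that $\sqrt{dnZ}\lesssim R$. This is trivial if $L=1$. Otherwise, every $\ell<L$ satisfies $nz_\ell^2\ge nz_{L-1}^2\ge dZ$, and hence $nz_\ell/Z\ge1$. Take $n_\ell=\lfloor nz_\ell/Z\rfloor$ for $\ell<L$. These integers sum to at most $n$, and
$$
n_\ell z_\ell\ge\frac{nz_\ell^2}{2Z}\ge\frac d2.
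$$
It follows that $\min\{n_\ell z_\ell,\sqrt{dn_\ell z_\ell}\}\ge\frac12z_\ell\sqrt{dn/Z}$. Summing over $\ell<L$ gives $R\ge\sqrt{dnZ}/8$.

We next show that $nz_L\lesssim R$. By the choice of $L$, we have $nz_L^2<d(Z+z_L)$. If $z_L\le Z$, then $nz_L\le\sqrt{2dnZ}\lesssim R$. If $z_L>Z$, then $nz_L<2d$, and giving all $n$ rounds to stage $L$ shows that $R\gtrsim nz_L$.

Taking $\beta=1$ shows that $\Lambda\le n$. Hence (A.7) and (A.5) give $\Lambda\lesssim R+\min\{n,\sqrt{dn}\}\lesssim R$. Together with (A.6), this proves part 2. ∎

### A.8 Proof of Corollary 9

If $I(0+)<\infty$, then $\psi(0+)=0$ and $\Lambda\le\sqrt{dnI(0+)}$. Conversely, suppose $\mathcal R_n=O(\sqrt n)$. Then there are $\beta_n$ with $\beta_n\le\psi(\beta_n)=O(n^{-1/2})$ and $I(\beta_n)=O(1)$, so $I(0+)<\infty$. It remains to express this condition in terms of $f$.

By Lemma 2(3), for every $t_0>1$,
$$
I(0+)=2\int_1^\infty\frac{\psi(u^{-2})}u\,du\le2\ln t_0+2+2\rho\int_{t_0}^\infty\frac{du}{f(u)}.
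$$
For the other direction, choose $z_0>0$ with $f(1-z_0)\le\rho/2$. Lemma 2(4) gives
$$
\psi(1/u)\ge\min\Big\{z_0,\frac{\rho u}{2f(u)}\Big\}.\tag{A.8}
$$
If $I(0+)<\infty$, then $\psi(1/u)<z_0$ for all large $u$. For these $u$ we have $\rho/(2f(u))\le\psi(1/u)/u$, and the right side is integrable. ∎

### A.9 Proof of the Examples

*Example 1.* Both sides are of order $n$ if $n<d$, so assume $n\ge d$. Put $\varphi(v)=\rho/(1+\rho+v)$. Here $v-1\le c(e^v)\le v$ and $f(1-z)\le z$. Parts 3 and 4 of Lemma 2 give
$$
\varphi(v)\le\psi(e^{-v})\lesssim e^{-v/2}+\varphi(v)\qquad(v\ge0).
$$
Let $\Lambda_0=\inf_{v\ge0}\{n\varphi(v)+(dn\int_0^v\varphi)^{1/2}\}$. The left inequality gives $\Lambda\ge\Lambda_0$.

Given $v$, put $v'=\max\{v,\ln(n/d)\}$. Then
$$
n\psi(e^{-v'})\lesssim\sqrt{dn}+n\varphi(v),\qquad I(e^{-v'})\lesssim1+\int_0^v\varphi+\varphi(v)\ln(n/d).
$$
Moreover, $\sqrt{dn\varphi(v)\ln(n/d)}\le n\varphi(v)+d\ln(n/d)$ and $d\ln(n/d)\lesssim\sqrt{dn}$. Hence $\Lambda\lesssim\Lambda_0+\sqrt{dn}$.

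Substitute $y=1+v/(1+\rho)$ and put $B=\sqrt{n\rho/d}/(1+\rho)$. Then
$$
\Lambda_0=\sqrt{dn\rho}\;\inf_{y\ge1}\Big\{\frac By+\sqrt{\ln y}\Big\}\asymp\sqrt{dn\rho\ln(1+B^2)}.
$$
For the upper estimate, take $y=\max\{1,B\}$. For the lower estimate, use the first term when $y\le\sqrt{2+B}$ and the second term otherwise.

*Example 2.* Here $\psi(\beta)=\min\{1,\beta/\sigma\}$ and $I(0+)=1+\ln(1/\sigma)$. If $\beta\ge\sigma/2$, then $\psi(\beta)\ge1/2$. If $\beta<\sigma/2$, then $I(\beta)\ge\frac12+\ln(1/\sigma)$. Thus $\Lambda\asymp\min\{n,\sqrt{dn\ln(e/\sigma)}\}$.

*Example 3.* Here $\psi(\beta)=\min\{1,\beta+\sqrt{\rho\beta(1-\beta)}\}$, so $I(0+)\lesssim\ln(2+\rho)$. If $\rho\ge2$, then $\psi\ge1/2$ on $[1/\rho,1]$. Every $\beta$ then satisfies $\psi(\beta)\ge1/2$ or $I(\beta)\ge\frac12\ln\rho$, which gives the lower estimate. If $\rho<2$, the term $\Gamma$ gives it.

*Example 4.* By Lemma 2(3) and (A.8), $\psi(e^{-v})$ is of order $(1+v)^{-a}$. For $v\ge1$, the integral $I(e^{-v})$ is therefore of order $1$, $\ln(1+v)$ or $v^{1-a}$, according as $a>1$, $a=1$ or $a<1$. In each case $v=(n/d)^{1/(1+a)}$ attains the infimum defining $\Lambda$ up to constants, and gives the stated rate. ∎
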